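# Parallel Asynchronous Coordinate Descent with Shuffled Auxiliary Variables: Sharp Delay Thresholds for Exact Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast implementations of coordinate descent keep an auxiliary vector $r=Qz$ in memory. In a multi-core implementation (AUX-PCD), each thread sees the other threads' changes to $r$ half written. Yu, Hsieh and Dhillon proved that AUX-PCD with atomic operations converges linearly, but their delay condition is far more restrictive than the limit $n/\|Q\|_2^2$ of synchronous parallel coordinate descent. In this paper, we close the gap by letting each update read and write $r$ in a fresh random order. When the timing of an update's reads is independent of its coordinate, we prove linear convergence under a delay condition that is optimal up to a constant for every least-squares data matrix with unit columns. When the scheduler sees each coordinate as soon as it is drawn, we prove that for quadratic losses the threshold drops by at most a factor $e^{O(\sqrt{\log mn})}$, where $Q$ is $m\times n$. We also show that a loss of this order occurs. Both guarantees allow non-smooth regularizers and exact, undamped steps. On matrices where earlier asynchronous guarantees stop at delay $\sqrt n$, ours reach $\Omega(n)$ and $n^{1-o(1)}$, respectively.

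## 1 Introduction

Stochastic coordinate descent (CD) is a standard solver for the Lasso, linear SVMs and logistic regression. Its steps are cheap because the solver stores a vector $r=Qz$, such as the residual, and corrects it after every step. Parallel CD (PCD) for these problems shares $r$ among threads, which modify it by entrywise atomic additions. Following Yu, Hsieh and Dhillon [20], we call this method AUX-PCD.

The natural benchmark for AUX-PCD is synchronous PCD. For unit-norm columns, Bradley et al. [4] showed that about $n/\|Q\|_2^2$ coordinates can be updated at once. Their implementation was asynchronous, however, and asynchronous theory has not reached this number. One obstacle is that a small $\|Q\|_2$ comes from cancellations between columns, and partly written columns need not cancel. Another is that the duration of an update can depend on its coordinate.

In this paper, we fix a detail that the algorithm of [20] leaves unspecified: the order in which the entries of $r$ are accessed. We choose it at random. Our contributions are as follows:

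- We strengthen Theorem 1 of [20]. For the Lasso with unit columns, our result allows every delay $\tau\le n/(785\|Q\|_2^2)$, with no logarithmic loss (Theorem 1).
- For quadratic losses, we remove the independence between timing and coordinates. With high probability, exact steps keep the serial rate up to a delay that is smaller only by a subpolynomial factor (Theorem 2).
- We show that both thresholds are sharp, and that both theorems fail if the entries are accessed in index order (Theorem 3).

## 2 Related Work

For comparison, consider a least-squares loss with unit columns. Write $A=Q^\top Q$, and let $L_{\rm res}$ be the largest column norm of $A$.

**Implementations of PCD.** Shotgun [4] and PASSCoDe [11] maintain $r$ by atomic operations. Zhang and Hsieh [21] report that PASSCoDe can diverge with many threads. CYCLADES [16] avoids conflicts by computing the components of a conflict graph on the sampled updates. We borrow the idea of such a graph, but only for the analysis. Using access order as a substitute for locking goes back to Lamport [12].

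**Analysis of PCD.** Liu and Wright [13] allow $\tau=O((\sqrt n/L_{\rm res})^{1/2})$ when the values read are independent of the sampled coordinate. Mania et al. [14] drew attention to assumptions of this kind. Cheung, Cole and Tao [6] remove them and reach $\tau=O(\sqrt n/L_{\rm res})$. They show that this is tight on a family with $\|A\|_2=\Theta(\sqrt nL_{\rm res})$ [7]. For linear systems, Avron et al. [2] and Carson and Ma [5] allow $\tau=O(n/\|A\|_\infty)$ under independence assumptions. Adaptive schedulers for SGD are studied in [1].

These works do not treat auxiliary variables. Moreover, $\|Q\|_2^2=\|A\|_2\le\min\{\sqrt nL_{\rm res},\|A\|_\infty\}$, and the gap can be of order $\sqrt n$, as it is for the matrix in Theorem 3(c).

**Analysis of AUX-PCD.** The closest works are [11], on dual problems, and its extension [20]. With $\|Q\|_F=1$ and the notation of Section 4, Theorem 1 of [20] gives linear convergence under a global error bound and two delay conditions. The first is
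$$3e(\tau+1)^2L(R^2+2R)\le\sigma\sqrt n. \tag{1}$$
For the Lasso, $\sigma\le L\min_i\|q_i\|^2\le LR/\sqrt n$, so (1) as stated admits no delay.

## 3 Asynchronous Coordinate Descent with Shuffled Auxiliary Variables

### 3.1 The Objective Functions

As in [20], we minimize
$$F(z)=\sum_{i=1}^nf_i(z_i)+D(Qz),\qquad D(r)=\sum_{k=1}^md_k(r_k),$$
where $Q\in\mathbb R^{m\times n}$ is nonzero and has columns $q_i$. This covers empirical risk minimization with a separable regularizer. The $d_k$ are quadratic for the Lasso, for the elastic net, and for the duals of $\ell_2$-regularized problems such as SVMs and logistic regression.

### 3.2 Algorithms

Given an auxiliary vector $r$ and a value $s$ of $z_i$, the single variable subproblem is
$$g_i(h;r,s)=f_i(s+h)-f_i(s)+D(r+hq_i)-D(r)+\tfrac\lambda2h^2 .$$
The choice $\lambda=0$ gives the exact step of [20], and $\lambda>0$ is optional damping. Let $h_i(r,s)$ be the minimizer and $G_i(r,s)=-\min_hg_i(h;r,s)$. We abbreviate $h_i(z)=h_i(Qz,z_i)$ and $G_i(z)=G_i(Qz,z_i)$. Let $N(i)$ be a nonempty set containing the support of $q_i$.

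> **Algorithm 1: Shuffled AUX-PCD**
>
> Initialize $z=z^0\in\operatorname{dom}F$ and $r=Qz^0$. Every thread repeats:
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$.
> 2. For $k\in N(i)$ in uniformly random order, read $\hat r_k\leftarrow r_k$.
> 3. (*Commit*) Atomically set $\Delta\leftarrow h_i(\hat r,z_i)$ and $z_i\leftarrow z_i+\Delta$.
> 4. For $k\in N(i)$ in a new uniformly random order, atomically add $\Delta Q_{ki}$ to $r_k$.

Each atomic operation involves one scalar, and the two shuffles take $O(|N(i)|)$ time.

## 4 Theoretical Analysis

We use the following assumptions and notation:

- The $f_i$ are closed, proper and convex. The $d_k$ are convex with $L$-Lipschitz derivatives. The minimum $F^*$ is attained.
- Every $g_i(\cdot\,;r,s)$ is $\sigma$-strongly convex.
- $R=\max_i\|q_i\|$ and $\rho=\|Q\|_2^2$.
- The difference quotients of each $d_k'$ lie in an interval of length $L_0$. One can always take $L_0=L$, and $L_0=0$ for quadratic $d_k$.
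- $\rho'=\rho$ if $4L_0R^2\le\sigma$. Otherwise $\rho'=\|\,|Q|\,\|_2^2$, where $|Q|$ is the entrywise absolute value.

**Definition 1.** *$F$ has serial rate $\mu>0$ if $G(z):=\sum_iG_i(z)\ge\mu(F(z)-F^*)$ on $\operatorname{dom}F$.*

We assume this throughout. It makes serial CD contract the expected error by $1-\mu/n$ per step, and it follows from the global error bound of [20] (Lemma 2).

An update *begins* at line 1 and *ends* with its last write. At each tick a *scheduler* either begins an update or lets one update take its next action. Infinitely many updates begin, and each of them ends. Number them $0,1,\dots$ in commit order, and let $z^j$ be the value of $z$ just before commit $j$. We assume **bounded delay** for an integer $\tau\ge1$:
$$\text{update } j \text{ begins only after updates } 0,\dots,j-\tau-1 \text{ have ended.} \tag{2}$$
This is the execution-level form of condition (10) in [20].

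The scheduler may use its own coins and all past commits and writes. It does not see an update's reading order before the commit, or a write address before the write. We distinguish two kinds of scheduler.

- An *adaptive* scheduler learns the coordinate of an update when the update begins.
- A *blind* scheduler learns it at the commit. So that the number of reads does not disclose $i$, the reading order is in this case an order of all $m$ entries, and reads outside $N(i)$ are void. Then $\hat r$ is independent of $i$, which is the customary assumption.

### 4.1 Shuffled AUX-PCD with a Blind Scheduler

**Theorem 1.** *Suppose that*
$$28L\sqrt{\frac{\tau\rho'}{n}\Big(R^2+\frac{\tau\rho}{n}\Big)}\le\sigma. \tag{3}$$
*Then, for every blind scheduler and every $j$,*
$$\mathbb E[F(z^j)-F^*]\le\Big(1-\frac18\min\Big\{\frac\mu n,\frac1\tau\Big\}\Big)^j(F(z^0)-F^*).$$

The proof is in Appendix B. The result differs from Theorem 1 of [20] in the following ways:

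- Condition (1) implies (3). If $\|Q\|_F=1$, then $\rho,\rho'\le1\le nR^2$, so the left side of (3) is at most $28(\tau+1)LR/\sqrt n$, and $28\le6e(\tau+1)$.
- For the Lasso with unit columns and exact steps, (3) holds whenever $\tau\le n/(785\rho)$.
- For any loss in the family, the damping $\lambda=4LR^2$ gives $\rho'=\rho$ and allows delays of order $nR^2/\rho$.
- The rate is explicit, and the $f_i$ need not be Lipschitz, so box constraints are covered.

### 4.2 Shuffled AUX-PCD with an Adaptive Scheduler

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let the $d_k$ be quadratic, let $\lambda=0$, and suppose that for some $\ell\ge\ln(2mn)$,*
$$\tau\max\{1,L\rho/\sigma\}\le n\,e^{-C\sqrt\ell}. \tag{4}$$
*Then, for every adaptive scheduler and every $j\ge1$, there is an event $\mathcal E$ of probability at least $1-je^{-\ell}$ such that*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(F(z^j)-F^*)\big]\le5e^{-\mu j/(6n)}(F(z^0)-F^*).$$

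In particular, take $j=\lceil(6n/\mu)\ln(10/(\epsilon\delta))\rceil$ and $\ell=\ln(2mnj/\delta)$. Under (4), Markov's inequality shows that the relative error after $j$ updates is at most $\epsilon$ with probability at least $1-\delta$. This is the serial iteration bound up to a constant.

The proof, in Appendix C, has three parts:

- **Conflicts.** Strongly correlated updates form clusters of size at most $\lceil\sqrt\ell\rceil$, and the remaining correlations have small operator norm.
- **Weak interactions.** Shuffling keeps these remaining correlations small under every schedule.
- **Amplification.** A cluster magnifies errors by at most $e^{O(\sqrt\ell)}$, which (4) absorbs.

## 5 Lower Bounds

Let $F(z)=\frac12\|Qz\|^2$ with unit columns, so that $L=R=1$ and $\sigma=1+\lambda$. Let $V$ be the Sylvester–Hadamard matrix of order $m$, scaled to be orthogonal.

**Theorem 3.** *Each statement holds for a suitable $z^0$ with $F(z^0)>0$.*

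*(a) For every $Q$, if $\tau+1>2n\sigma/\rho$, then a blind scheduler makes $\mathbb EF(z^j)$ unbounded, whatever the access order.*

*(b) Let $Q=V$, and suppose that entries are accessed in index order. A blind scheduler makes $\mathbb EF(z^j)$ unbounded if $\tau\ge9\sigma\sqrt n$, and an adaptive one does so if $\tau\ge9\sigma$.*

*(c) Let $Q=[\,I\ \ V\,]$, so that $n=2m$ and $\rho=\mu=2$. Let $\lambda=0$, let $n$ be large, and let $\tau=2\lceil ne^{-\sqrt{\ln n}/4}\rceil$. Whatever the access order, there is an adaptive scheduler such that, for every integer $g\ge1$,*
$$\Pr\Big[\max_{j\le g\tau}F(z^j)\ge4^gF(z^0)\Big]\ge1-ge^{-n^{1/5}}.$$

The proof is in Appendix D. Part (a) is the familiar instability of large batches, observed in [4]. It shows that (3) is optimal up to a constant for exact steps on every such $Q$. Part (b) shows that the access order matters. On the matrix in part (c), the threshold is $\Theta(n)$ for blind schedulers and $ne^{-\Theta(\sqrt{\log n})}$ for adaptive ones over polynomially many updates. Thus the exponent in (4) is sharp up to the value of $C$.

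## 6 Conclusions

With shuffled access to the auxiliary variables, AUX-PCD tolerates as much concurrency as synchronous PCD, up to a constant. Coordinate-dependent timing costs a further factor $e^{\Theta(\sqrt{\log n})}$ in the worst case when $m$ is polynomial in $n$. Theorem 2 is limited to quadratic $d_k$ and holds with high probability rather than in full expectation. We have not optimized the constants or measured the effect of shuffling on cache performance.

## References

[1] D. Alistarh, C. De Sa, and N. Konstantinov. The convergence of stochastic gradient descent in asynchronous shared memory. In *PODC*, 2018.

[2] H. Avron, A. Druinsky, and A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. In *IPDPS*, 2014.

[3] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[4] J. K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin. Parallel coordinate descent for L1-regularized loss minimization. In *ICML*, 2011.

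[5] E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605, 2026.

[6] Y. K. Cheung, R. Cole, and Y. Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. *Math. Program.*, 2021.

[7] Y. K. Cheung, R. Cole, and Y. Tao. Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism. *SIAM J. Optim.*, 2021.

[8] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures Algorithms*, 1998.

[9] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. *JMLR*, 2023.

[10] W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.*, 1951.

[11] C.-J. Hsieh, H.-F. Yu, and I. S. Dhillon. PASSCoDe: Parallel asynchronous stochastic dual co-ordinate descent. In *ICML*, 2015.

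[12] L. Lamport. Concurrent reading and writing. *Commun. ACM*, 1977.

[13] J. Liu and S. J. Wright. Asynchronous stochastic coordinate descent: Parallelism and convergence properties. *SIAM J. Optim.*, 2015.

[14] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[16] X. Pan et al. CYCLADES: Conflict-free asynchronous machine learning. In *NIPS*, 2016.

[17] M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM*, 2007.

[18] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

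[20] H.-F. Yu, C.-J. Hsieh, and I. S. Dhillon. Parallel asynchronous stochastic coordinate descent with auxiliary variables. In *AISTATS*, 2019.

[21] H. Zhang and C.-J. Hsieh. Fixing the convergence problems in parallel asynchronous dual coordinate descent. In *ICDM*, 2016.

## Appendix A: Preliminaries

### A.1 The Single Variable Subproblem

Strong convexity gives $G_i(r,s)\ge\frac\sigma2h_i(r,s)^2$. Define
$$\varepsilon_i(r,r')=\begin{cases}|q_i^\top(\nabla D(r)-\nabla D(r'))|&\text{if }4L_0R^2\le\sigma,\\ L\,|q_i|^\top|r-r'|&\text{otherwise.}\end{cases}$$
In both cases $\sum_i\varepsilon_i(r,r')^2\le L^2\rho'\|r-r'\|^2$.

**Lemma 1.** *With $\varepsilon=\varepsilon_i(r,r')$,*
$$-G_i(r',s)\le g_i(h_i(r,s);r',s)\le-\tfrac12G_i(r,s)+2\varepsilon^2/\sigma.$$

*Proof.* For all $h$,
$$|g_i(h;r,s)-g_i(h;r',s)|\le\varepsilon|h|+\tfrac\sigma8h^2\le2\varepsilon^2/\sigma+\tfrac\sigma4h^2.$$
In the first case, this holds because the first-order Taylor remainders of $D$ at $r$ and $r'$ differ by at most $L_0R^2h^2/2$. In the second case, the derivative of the difference is bounded by $\varepsilon$. Now take $h=h_i(r,s)$. ∎

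A commit with step $\Delta$ changes $F$ by at most $g_i(\Delta;Qz,z_i)$. Hence
$$F(z+\Delta e_i)-F(z)\le-\tfrac12G_i(\hat r,z_i)+2\varepsilon_i(\hat r,Qz)^2/\sigma. \tag{5}$$

**Lemma 2.** *Suppose the global error bound of [20] holds: every $z$ is within distance $\kappa\|(h_i(z))_i\|$ of a minimizer. Then $F$ has serial rate $1/(2M)$, where $M=\max\{1,\kappa\sqrt{(LR^2+\lambda)/\sigma}\}$.*

*Proof.* Let $z+v$ be the nearest minimizer, so that $\|v\|^2\le2\kappa^2G(z)/\sigma$. By convexity and smoothness,
$$-G(z)\le\sum_ig_i(v_i/M;Qz,z_i)\le\frac{F^*-F(z)}M+\frac{LR^2+\lambda}{2M^2}\|v\|^2\le\frac{F^*-F(z)}M+G(z).\qquad∎$$

### A.2 Partly Written Columns

In the upper bounds we condition on the scheduler's coins. Each $z^j$ takes finitely many values, so the expectations below are finite.

The *history* records the schedule so far, the disclosed coordinates, the reading orders of committed updates, and the addresses written. It determines the memory and the scheduler's next decision. Random choices not yet recorded have affected neither. Thus, conditionally on the history:

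- **(R1)** The next address an update writes is uniform among its remaining addresses.
- **(R2)** Just before an update commits, its reading order is uniform.
- **(R3)** Given their coordinates, the updates that have not started writing have independent uniform writing orders.

For an adaptive scheduler, these facts remain true if we also condition on all coordinates, listed in the order in which the updates begin.

Consider an update $s$ with coordinate $i_s$ and step $\Delta_s$, and let $m_s=|N(i_s)|$. Let $w_s(\theta)$ be the restriction of $q_{i_s}$ to the addresses it has written by tick $\theta$. For $p\in(0,1]$, put
$$p_s=\lceil pm_s\rceil/m_s\ge\max\{p,1/m\}.$$
Let $\tilde q_s(p)$ be the restriction of $q_{i_s}$ to the last $p_sm_s$ addresses in the writing order. Let $\theta_s(p)$ be the tick at which the first of these is written.

By (R1), that write changes $w_s$ by $\tilde q_s(p)/(p_sm_s)$ in conditional expectation. Therefore
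$$w_s(\theta)=\int_0^1\frac{\tilde q_s(p)}{p_s}\,\mathbf 1[\theta_s(p)\le\theta]\,dp+Z_s(\theta), \tag{6}$$
where $Z_s$ is the martingale of centered increments.

Define $P_i=q_iq_i^\top+\operatorname{diag}(q_iq_i^\top)$, so that $\sum_iP_i\preceq2\rho I$. A given address lies among the last $p_sm_s$ with probability $p_s$, and a given pair does so with a common probability at most $p_s$. Consequently
$$\mathbb E[\tilde q_s\tilde q_s^\top\mid i_s]\preceq p_sP_{i_s},\qquad\mathbb E[\|\tilde q_s\|^2\mid i_s,\Delta_s]=p_s\|q_{i_s}\|^2. \tag{7}$$

## Appendix B: Proof of Theorem 1

The scheduler decides which columns are missing after it has seen them. The next lemma controls this choice without a logarithmic loss. It adapts the barrier method of [3, 18], run backward in time.

**Lemma 3.** *Let $x_1,\dots,x_k$, with $k\le\tau$, be independent bounded random vectors with $\mathbb Ex_sx_s^\top\preceq(\omega/\tau)I$, where $\omega>0$. Let $\Delta_s$ be bounded scalars such that $(\Delta_s,x_s)$ is independent of $(x_{s+1},\dots,x_k)$. Then*
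$$\mathbb E\max_{T\subseteq\{1,\dots,k\}}\Big\|\sum_{s\in T}\Delta_sx_s\Big\|^2\le2\sum_s\mathbb E\big[\Delta_s^2(\omega+\|x_s\|^2)\big].$$

*Proof.* Set $A_{k+1}=I$. For $s=k,\dots,1$, define
$$B_s=(A_{s+1}^{-1}+I/\tau)^{-1},\qquad A_s=B_s+B_sx_sx_s^\top B_s/\omega,\qquad c_s=\omega+x_s^\top B_sx_s.$$
The matrices are positive definite, and the Sherman–Morrison formula gives $A_s^{-1}=B_s^{-1}-x_sx_s^\top/c_s$. Telescoping yields $\sum_sx_sx_s^\top/c_s\preceq2I$. By Cauchy–Schwarz, the maximum in the lemma is at most $2\sum_sc_s\Delta_s^2$.

Next,
$$\mathbb E[A_s\mid x_{s+1},\dots,x_k]\preceq B_s+B_s^2/\tau\preceq B_s(I-B_s/\tau)^{-1}=A_{s+1}.$$
Thus $\mathbb EB_s\preceq\mathbb EA_{s+1}\preceq I$. Since $B_s$ is independent of $(\Delta_s,x_s)$, we get $\mathbb E[c_s\Delta_s^2]\le\mathbb E[\Delta_s^2(\omega+\|x_s\|^2)]$. ∎

Under a blind scheduler, an update has no influence before it commits. We may therefore draw its coordinate and both orders at the commit. These triples are i.i.d. in commit order.

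**Lemma 4.** *Let $\alpha=\tau\rho/n$ and $S_j=\{s\ge0:j-\tau\le s<j\}$. The vector $\hat r^j$ read by update $j$ satisfies*
$$\mathbb E\|Qz^j-\hat r^j\|^2\le34(R^2+\alpha)\,\Sigma,\qquad\Sigma=\sum_{s\in S_j}\mathbb E\Delta_s^2.$$

*Proof.* Put $Y(\theta)=\sum_{s\in S_j}\Delta_s(q_{i_s}-w_s(\theta))$. By (2), the memory holds $Qz^j-Y(\theta)$ at every tick $\theta$ at which update $j$ reads. By (R2), each entry is read at a uniformly chosen one of these $m$ ticks. Hence
$$\mathbb E\|Qz^j-\hat r^j\|^2\le\mathbb E\max_\theta\|Y(\theta)\|^2.$$

Let $Z=\sum_{s\in S_j}\Delta_sZ_s$ and $x_s(p)=\tilde q_s(p)/p_s$. By (6),
$$Y(\theta)=\int_0^1\sum_{s\in S_j:\,\theta_s(p)>\theta}\Delta_sx_s(p)\,dp+Z(\infty)-Z(\theta).$$
Each $\Delta_s$ is known before update $s$ writes, so $Z$ is a martingale with $\mathbb E\|Z(\infty)\|^2\le R^2\Sigma$. By Doob's inequality, $\max_\theta\|Z(\infty)-Z(\theta)\|$ has $L^2$ norm at most $3R\sqrt\Sigma$.

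For fixed $p$, (7) lets us apply Lemma 3 with $\omega=2\alpha/p$. The maximum over $\theta$ of the norm of the integrand then has $L^2$ norm at most $\sqrt{2(R^2+2\alpha)\Sigma/p}$. Minkowski's inequality and Cauchy–Schwarz give
$$\mathbb E\max_\theta\|Y(\theta)\|^2\le\big(\sqrt8\sqrt{R^2+2\alpha}+3R\big)^2\Sigma\le17(2R^2+2\alpha)\Sigma.\qquad∎$$

*Proof of Theorem 1.* For update $j$, write $i=i_j$, $\hat G=G_i(\hat r^j,z^j_i)$ and $\varepsilon=\varepsilon_i(\hat r^j,Qz^j)$. We have $\hat G\ge\sigma\Delta_j^2/2$, and Lemma 1 gives $\hat G\ge G_i(z^j)/2-2\varepsilon^2/\sigma$. Using each bound for half of $\hat G$ in (5),
$$F(z^{j+1})-F(z^j)\le-\frac18G_i(z^j)-\frac\sigma8\Delta_j^2+\frac{5\varepsilon^2}{2\sigma}.$$

The coordinate $i$ is independent of $(z^j,\hat r^j)$. Lemma 4 and (3) therefore give
$$\frac5{2\sigma}\mathbb E\varepsilon^2\le\frac{85L^2\rho'(R^2+\alpha)}{\sigma n}\Sigma\le\frac{85\sigma}{784\tau}\Sigma\le\frac{7\sigma}{64\tau}\Sigma.$$
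With $a_j=\mathbb E[F(z^j)-F^*]$ and $\gamma=\frac18\min\{\mu/n,1/\tau\}$, we obtain
$$a_{j+1}\le(1-\gamma)a_j-\frac\sigma8\mathbb E\Delta_j^2+\frac{7\sigma}{64\tau}\sum_{s\in S_j}\mathbb E\Delta_s^2.$$

As is standard for such recursions [9], multiply by $(1-\gamma)^{-j-1}$ and sum over $j<J$. Since $(1-\gamma)^\tau\ge7/8$, every $\mathbb E\Delta_s^2$ receives a nonpositive total coefficient. Hence $(1-\gamma)^{-J}a_J\le a_0$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Normalization and Parameters

Multiply row $k$ of $Q$ by $\sqrt{d_k''}$ and move the linear part of $D$ into the $f_i$. Then replace each $z_i$ by $z_i\sqrt{\max\{\sigma,\|q_i\|^2\}}$. Exact steps, objective values and $G$ are invariant under these changes. We may thus assume
$$D(r)=\tfrac12\|r\|^2,\quad\sigma=1,\quad\|q_i\|\le1,\quad\|Q\|_2^2\le\bar\rho,$$
where $\bar\rho\ge1$ is the maximum appearing in (4).

Now $s+h_i(r,s)$ minimizes the 1-strongly convex function $u\mapsto f_i(u)+\frac12\|q_i\|^2u^2+(q_i^\top r-\|q_i\|^2s)u$. Therefore
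$$|h_i(r,s)-h_i(r',s')|\le|q_i^\top(r-r')|+2|s-s'|. \tag{8}$$
For $h=(h_i(z))_i$ and $\gamma=1/(1+\bar\rho)$, strong convexity also gives
$$F(z+\gamma h)-F(z)\le-\gamma G(z)-\tfrac12\gamma(1-\gamma)\|h\|^2+\tfrac12\gamma^2\bar\rho\|h\|^2=-\gamma G(z).$$
Hence $G\le2\bar\rho(F-F^*)$, and $\mu\le2\bar\rho$ unless the theorem is trivial.

Set
$$k_0=\lceil\sqrt\ell\rceil,\qquad K=32^{k_0},\qquad H=K^3\tau,\qquad\eta=K^{-3}.$$
Condition (4) implies $e^{C\sqrt\ell}\le n\le e^\ell$, so $\ell\ge C^2$. By taking $C$ large we may assume that
$$\tau\bar\rho/n\le K^{-15},$$
and that $K$ exceeds any fixed polynomial in $\ell$. Below, $O(\cdot)$ hides absolute constants independent of $C$.

In this appendix we number updates in the order in which they *begin*, as in [14]. Their coordinates $i_t$ are then i.i.d. By (2), an update overlaps at most $2\tau$ others, so update $t$ ends before update $t+2\tau+1$ begins.

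*Block* $b$ consists of updates $bH,\dots,(b+1)H-1$. *Period* $b$ runs from just before update $bH$ begins until just before update $(b+1)H$ begins. Let $\partial_b$ be the last $4\tau$ updates of block $b-1$, with $\partial_0=\emptyset$. Let $W_b$ be the union of $\partial_b$ and block $b$. An update that commits in period $b$ belongs to $W_b$, and it begins after all updates preceding $W_b$ have ended.

### C.2 Conflicts

Let $c_{ij}=\operatorname{tr}(P_iP_j)=\|P_i^{1/2}P_j^{1/2}\|_F^2$. Since $\operatorname{tr}P_i\le2$, we have $\sum_jc_{ij}\le4\bar\rho$.

Coordinates $i,j$ *conflict*, written $i\sim j$, if $i=j$ or $c_{ij}>\eta^2$. Two updates conflict if their coordinates do. A coordinate conflicts with at most $5\bar\rho/\eta^2$ coordinates. The probability that it conflicts with one of $H$ fresh samples is thus at most
$$\chi:=5H\bar\rho/(n\eta^2)\le K^{-5}.$$

Let $\mathbf A$ be the symmetric block matrix with blocks $\mathbf A_{ij}=\mathbf 1[i\not\sim j]P_i^{1/2}P_j^{1/2}$. For $W=W_b$, let $\mathcal A=(\mathbf A_{i_ti_s})_{t,s\in W}$. Call $W$ *good* if every component of its conflict graph has at most $k_0$ vertices and
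$$\|\mathcal A\|_2\le\beta,\qquad\max_s\sum_t\|\mathcal A_{ts}\|_F^2\le\beta^2. \tag{9}$$
Here $\beta=C_1\ell^2\eta$ for a large absolute constant $C_1$.

We use the following form of the matrix Chernoff inequality [19, Theorem 1.1]. If $Y_k$ are independent positive semidefinite matrices of order $d$ with $\|Y_k\|_2\le B$ and $\|\sum_k\mathbb EY_k\|_2\le\nu$, then
$$\Pr\Big[\Big\|\sum_kY_k\Big\|_2>2\nu+Bx\Big]\le de^{-x}. \tag{10}$$

**Lemma 5.** *$W$ is good with probability at least $1-e^{-3\ell}$.*

*Proof.* A larger component contains a tree on $k_0+1$ vertices. By Cayley's formula, this has probability at most
$$\binom{2H}{k_0+1}(k_0+1)^{k_0-1}(\chi/H)^{k_0}\le2eH(2e\chi)^{k_0}\le2enK^{-4k_0}\le e^{-4\ell}.$$

For (9) we sample columns and then rows, as in [17]. If no blocks were deleted, $\mathbf A$ would have norm $\|\sum_iP_i\|_2\le2\bar\rho$. The norms of the deleted blocks in any block row sum to at most $2+4\bar\rho/\eta$. Thus $\|\mathbf A\|_2\le8\bar\rho/\eta$. Note also that $|W|\bar\rho/n\le\eta^2$.

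Fix disjoint sets $S,T\subseteq W$. We apply (10) three times, with $x$ a large multiple of $\ell$.

1. For every $i$, the terms of $\sum_{s\in S}\|\mathbf A_{ii_s}\|_F^2$ are at most $\eta^2$, and the sum has mean at most $4\eta^2$. So all $n$ of these sums are $O(\ell\eta^2)$.
2. Each block column of $\mathbf A$ has squared norm at most $4\bar\rho$. So the block columns $(i_s)_{s\in S}$ form a matrix of squared norm $O(|S|\|\mathbf A\|_2^2/n+\ell\bar\rho)=O(\ell\bar\rho)$.
3. Condition on coordinates in $S$ that satisfy steps 1 and 2. Sampling the block rows $(i_t)_{t\in T}$ gives $\|\mathcal A_{TS}\|_2^2=O(|T|\ell\bar\rho/n+\ell^2\eta^2)=O(\ell^2\eta^2)$.

Step 1 with $S=W$ gives the second bound in (9). For the first, halve $W$ recursively and use
$$\|\mathcal A_{S\cup T,S\cup T}\|_2\le\max\{\|\mathcal A_{SS}\|_2,\|\mathcal A_{TT}\|_2\}+\|\mathcal A_{TS}\|_2.$$
The diagonal blocks vanish, the depth is $O(\ell)$, and fewer than $n$ pairs $(S,T)$ occur. A union bound finishes the proof. ∎

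### C.3 Weak Interactions

Fix $b$ and $W=W_b$. While analyzing period $b$, set $\Delta_s=0$ for updates that commit after it.

For $t\in W$, let $\hat\phi_t$ be the contribution to $q_{i_t}^\top\hat r^t$ of the writes of updates $s\in W$ with $s\not\sim t$. Define
$$\phi_t=|\hat\phi_t|+2\max_\theta\Big|\sum_{\substack{s\in W,\ s\not\sim t\\ s\text{ committed by }\theta}}\Delta_s\,q_{i_t}^\top q_{i_s}\Big|,\qquad\Phi=\sum_{t\in W}\phi_t^2.$$

**Lemma 6.** *Condition on all coordinates, and suppose $W$ is good. Then $\mathbb E\Phi\le K^{-5}\Sigma$, where $\Sigma=\mathbb E\sum_{s\in W}\Delta_s^2$.*

*Proof.* Define the linear maps $\Pi_sv=(\mathbf 1[t\not\sim s]P_{i_t}^{1/2}v)_{t\in W}$. Block column $s$ of $\mathcal A$ is $\Pi_sP_{i_s}^{1/2}$, so (9) says
$$\sum_s\Pi_sP_{i_s}\Pi_s^\top\preceq\beta^2I,\qquad\operatorname{tr}(\Pi_sP_{i_s}\Pi_s^\top)\le\beta^2. \tag{11}$$
For a path $X(\theta)=(X_t(\theta))_{t\in W}$, write $\|X\|_*^2=\sum_t\max_\theta\|X_t(\theta)\|^2$.

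*Step 1: partial sums.* Suppose $\sum_sv_sv_s^\top/c_s\preceq I$. Let $X$ be the path of partial sums of the vectors $a_sv_s$, for any scalars $a_s$ and in any order. Then
$$\|X\|_*^2\le O(\ell^2)\sum_sc_sa_s^2. \tag{12}$$
This is the Rademacher–Menshov argument. Every prefix is a disjoint union of $O(\ell)$ dyadic intervals, so $\|X\|_*^2\le O(\ell)\sum_J\|\sum_{s\in J}a_sv_s\|^2$, where $J$ ranges over all dyadic intervals. Each term is at most $\sum_{s\in J}c_sa_s^2$, and each $s$ lies in $O(\ell)$ intervals.

*Step 2: random restrictions.* Fix $p$, and let $v_s=\Pi_s\tilde q_s(p)$ and $\Theta=\|\sum_sv_sv_s^\top\|_2$. The $v_s$ are independent. By (7) and (11), $\sum_s\mathbb Ev_sv_s^\top\preceq\beta^2I$.

Suppose first that each address is kept in $\tilde q_s(p)$ independently with probability $p_s$. Then $\mathbb E\|v_s\|\le\beta$ by (11). Address $k$ affects $\|v_s\|$ by at most $|Q_{ki_s}|\|\Pi_se_k\|$, and the squares of these numbers sum to at most $\beta^2$. The bounded differences inequality [15] gives
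$$\Pr[\|v_s\|>(1+x)\beta]\le e^{-2x^2}.$$
The true distribution is obtained by conditioning on exactly $p_sm_s$ addresses being kept. This is the most likely count, so the bound grows by a factor of at most $m+1$.

Truncate at $\|v_s\|^2=O(\ell\beta^2)$ and apply (10). This shows that $\Theta=O(\ell^2\beta^2)$ with probability at least $1-e^{-5\ell}$. We always have $\Theta\le2n^2$, and $\beta\ge1/n$. Hence $\mathbb E\Theta=O(\ell^2\beta^2)$.

*Step 3: dependence on the steps.* Let $c_s=\beta^2+\|\sum_{s'}v_{s'}v_{s'}^\top\|_2$, where $s'$ ranges over $s$ and the members of $W$ that commit after $s$. At the commit of $s$, this set and $\Delta_s$ are known, and by (R3) the $v_{s'}$ still have their original joint distribution. Thus
$$\mathbb E[c_s\Delta_s^2]\le(\beta^2+\mathbb E\Theta)\,\mathbb E\Delta_s^2.$$

Group the updates according to the interval $[2^k\beta^2,2^{k+1}\beta^2)$ that contains $c_s$. There are $O(\ell)$ groups. The definition of $c_s$ for the earliest member of a group shows that the group contributes at most $2I$ to $\sum_sv_sv_s^\top/c_s$. So (12) applies with weights $O(\ell)c_s$. In any order, the partial sums of $\Delta_sv_s/p_s$ therefore satisfy
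$$\mathbb E\|\cdot\|_*^2\le O(\ell^5\beta^2)\min\{1/p,m\}^2\,\Sigma.$$

*Step 4: writes.* Let $X(\theta)=\sum_s\Delta_s\Pi_sw_s(\theta)$, and decompose it by (6). We have $\int_0^1\min\{1/p,m\}\,dp=O(\ell)$. By Step 3 and Minkowski's inequality, the integral part has $\mathbb E\|\cdot\|_*^2\le O(\ell^7\beta^2)\Sigma$. For the martingale part, Doob's inequality in each component $t$ gives the bound
$$4\,\mathbb E\sum_s\Delta_s^2\sum_kQ_{ki_s}^2\|\Pi_se_k\|^2\le4\beta^2\Sigma.$$
Hence $\mathbb E\|X\|_*^2\le O(\ell^7\beta^2)\Sigma$.

*Step 5: reads.* Condition on the history just before $t$ commits. Let $\theta_1,\dots,\theta_{m_t}$ be its reading ticks, and let $a_{kl}$ be $Q_{ki_t}$ times entry $k$ of $\sum_{s\not\sim t}\Delta_sw_s(\theta_l)$. By (R2), $\hat\phi_t=\sum_ka_{k\pi(k)}$ for a uniform bijection $\pi$. Its mean is $\sum_{k,l}a_{kl}/m_t$. Its variance is at most $\sum_{k,l}a_{kl}^2/(m_t-1)$ [10], and is zero if $m_t=1$.

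The definition of $P_{i_t}$ gives $(\sum_ka_{kl})^2+\sum_ka_{kl}^2=\|X_t(\theta_l)\|^2$. Therefore $\mathbb E\sum_t\hat\phi_t^2\le3\,\mathbb E\|X\|_*^2$.

The other term of $\phi_t$ is bounded by (12) with $v_s=\Pi_sq_{i_s}$ and $c_s=\beta^2$. Altogether,
$$\mathbb E\Phi\le O(\ell^7\beta^2)\Sigma=O(\ell^{11}K^{-6})\Sigma\le K^{-5}\Sigma.\qquad∎$$

### C.4 Amplification within a Period

The estimates in this subsection are deterministic. Suppose $W$ is good, and let $y$ and $y'$ be the values of $z$ at the start and end of period $b$. For $t\in W$, define:

- $u_t=|\Delta_t|$ if $t$ commits before the period, and $u_t=|h_{i_t}(y)|$ otherwise;
- $u'_t=|\Delta_t|$ if $t$ commits by the end of the period, and $u'_t=|h_{i_t}(y')|$ otherwise;
- $\nu_t$, the sum of $|\Delta_s|$ over those $s\in W$ that conflict with $t$ and commit before $t$.

Suppose $t$ commits during the period. Consider the three vectors $\hat r^t$, $Qy$, and $Qz$ just before this commit. Their inner products with $q_{i_t}$ differ pairwise by at most $\phi_t+\nu_t$. Indeed, non-conflicting updates contribute at most $\phi_t$ in total, and a conflicting update $s$ contributes at most $|\Delta_s|$. Also $|z_{i_t}-y_{i_t}|\le\nu_t$. By (8),
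$$u'_t\le u_t+\phi_t+3\nu_t.$$
The same inequality holds if $t$ commits after the period, by comparing $y'$ with $y$. It is trivial if $t$ commits before the period.

For a component $\mathcal C$ of the conflict graph, put $S_{\mathcal C}=\sum_{t\in\mathcal C}u'_t$. Induction in commit order gives $S_{\mathcal C}\le4^{k_0-1}\sum_{\mathcal C}(u_t+\phi_t)$. By Cauchy–Schwarz,
$$S_{\mathcal C}^2\le K\sum_{\mathcal C}(u_t^2+\phi_t^2),\qquad\sum_{\mathcal C}|\Delta_t|(\phi_t+S_{\mathcal C})\le2K\sum_{\mathcal C}(u_t^2+\phi_t^2). \tag{13}$$

Call $t\in W$ *free* if it is isolated in the conflict graph and lies outside $\partial_b\cup\partial_{b+1}$. Define three sums of $u_t^2$:

- $U$, over all of $W$;
- $U'$, over the updates that are not free;
- $U''$, over the components that meet $\partial_{b+1}$.

A free update commits during the period and has $\nu_t=0$. By (5) and Lemma 1, it changes $F$ by at most $-G_{i_t}(y)/4+3\phi_t^2$. Any other commit changes $F$ by
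$$-G_{i_t}(\hat r^t,z_{i_t})+\Delta_tq_{i_t}^\top(Qz-\hat r^t)\le|\Delta_t|(\phi_t+\nu_t).$$
With (13), this gives
$$F(y')\le F(y)-\frac14\sum_{t\text{ free}}G_{i_t}(y)+2K(U'+\Phi). \tag{14}$$
Likewise, $F(z)\le F(y)+2K(U'+\Phi)$ throughout the period.

We also need a bound on $G_i(y')$. There are two cases.

- If no update of coordinate $i$ commits in the period, Lemma 1 gives $G_i(y')\le2G_i(y)+4(q_i^\top Q(y'-y))^2$. Here $\|Q(y'-y)\|^2\le\sum_t|\Delta_t|\,|q_{i_t}^\top Q(y'-y)|\le2K(U+\Phi)$ by (13).
- Otherwise, let $t\in\mathcal C$ be the last such update. Its step is exact, so $G_i(\hat r^t+\Delta_tq_i,y'_i)=0$. Lemma 1 gives $G_i(y')\le4(\phi_t+S_{\mathcal C})^2$.

Summing and using (13), we find that for every set $I$ of coordinates,
$$\sum_{i\in I}G_i(y')\le2\sum_{i\in I}G_i(y)+24k_0K\bar\rho\,(U+\Phi). \tag{15}$$

### C.5 Linear Convergence

Let $I_b$ be the set of coordinates that conflict with the coordinate of some member of $\partial_b$. Define
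$$\Gamma_b=\frac HnG(y),\qquad\Xi_b=\sum_{t\in\partial_b}u_t^2+\frac Hn\sum_{i\in I_b}G_i(y).$$
Both are determined by the history $\mathcal F_b$ at the start of period $b$, and $\Xi_0=0$. If $W_b$ is good, then (13), (15) and $H\bar\rho/n\le K^{-12}$ give
$$\Xi_{b+1}\le K(U''+\Phi)+\frac{2H}n\sum_{i\in I_{b+1}}G_i(y)+K^{-10}(U+\Phi). \tag{16}$$

Call $\partial_b$ *safe* if, given its coordinates, $W_b$ fails to be good with probability at most $1/n$. By Lemma 5 and Markov's inequality, $\partial_b$ is unsafe with probability at most $ne^{-3\ell}$. The empty set $\partial_0$ is safe.

Let $\mathbf 1_b$ indicate that $W_0,\dots,W_{b-1}$ are good and $\partial_0,\dots,\partial_b$ are safe. It depends only on coordinates and is $\mathcal F_b$-measurable. When $\mathbf 1_b=1$, we have $\Pr[\mathbf 1_{b+1}=0\mid\mathcal F_b]\le2/n$.

The coordinates of block $b$ are independent of $\mathcal F_b$, and its members satisfy $u_t^2\le2G_{i_t}(y)$. Writing $\mathbb E_b$ for expectation given $\mathcal F_b$, we obtain the following bounds when $\mathbf 1_b=1$:
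$$\begin{aligned}
\mathbb E_bU&\le\Xi_b+2\Gamma_b,\\
\mathbb E_bU'&\le2\Xi_b+10K^{-3}\Gamma_b,\\
\mathbb E_b\Big[\mathbf 1_{b+1}\sum_{t\text{ free}}G_{i_t}(y)\Big]&\ge(1-7K^{-3})\Gamma_b-\Xi_b,\\
\mathbb E_b[\mathbf 1_{b+1}U'']&\le8K^{-3}\Gamma_b+k_0\chi(\Xi_b+2\Gamma_b),\\
\mathbb E_b\Big[\frac Hn\sum_{i\in I_{b+1}}G_i(y)\Big]&\le\chi\Gamma_b.
\end{aligned} \tag{17}$$

The first and last bounds are immediate. For the second and third, a member $t$ of block $b$ fails to be free in only three cases:

- It lies in $\partial_{b+1}$, which is a fraction $4K^{-3}$ of the block.
- Its coordinate lies in $I_b$, which is accounted for by $\Xi_b$.
- It conflicts with another member of the block, which has probability at most $\chi$ given $i_t$.

Free updates have distinct coordinates, so inserting $\mathbf 1_{b+1}$ in the third bound loses at most $2G(y)/n\le2K^{-3}\Gamma_b$.

For the fourth bound, the members of $\partial_{b+1}$ contribute at most $8K^{-3}\Gamma_b$. For any other $t$, first reveal the coordinates of $W_b\setminus\partial_{b+1}$. They determine $u_t$ and the component of $t$ in that subgraph. If this component has more than $k_0$ vertices, then $\mathbf 1_{b+1}=0$. Otherwise it is joined to $\partial_{b+1}$ with probability at most $k_0\chi$.

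Let $\bar F_b$, $\bar\Gamma_b$ and $\bar\Xi_b$ be the expectations of $\mathbf 1_b(F(y)-F^*)$, $\mathbf 1_b\Gamma_b$ and $\mathbf 1_b\Xi_b$. Lemma 6 and (13) give $\mathbb E[\mathbf 1_{b+1}\Phi]\le K^{-4}\mathbb E[\mathbf 1_{b+1}(U+\Phi)]$, and hence
$$\mathbb E[\mathbf 1_{b+1}\Phi]\le2K^{-4}(\bar\Xi_b+2\bar\Gamma_b).$$
Multiply (14) and (16) by $\mathbf 1_{b+1}$, take expectations, and insert this bound and (17). Since $K$ is large,
$$\bar F_{b+1}\le\bar F_b-\tfrac15\bar\Gamma_b+5K\bar\Xi_b,\qquad\bar\Xi_{b+1}\le9K^{-2}\bar\Gamma_b+\tfrac14\bar\Xi_b.$$

Set $\Psi_b=\bar F_b+10K\bar\Xi_b$ and $\gamma=\mu H/(6n)\le K^{-12}$. Since $\bar\Gamma_b\ge6\gamma\bar F_b$,
$$\Psi_{b+1}\le\bar F_b-\tfrac16\bar\Gamma_b+7.5K\bar\Xi_b\le(1-\gamma)\Psi_b,\qquad\Psi_0=F(z^0)-F^*.$$
The bound $G\le2\bar\rho(F-F^*)$ gives $\bar\Gamma_b\le\bar F_b$. The remark after (14) then yields
$$\mathbb E\Big[\mathbf 1_{b+1}\max_{\text{period }b}(F(z)-F^*)\Big]\le\bar F_b+\bar\Gamma_b+5K\bar\Xi_b\le2\Psi_b.$$

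Finally, $z^j$ is a value of $z$ in period $b$ or $b+1$, where $b=\lfloor j/H\rfloor$. Take $\mathcal E=\{\mathbf 1_{b+2}=1\}$. Then
$$\mathbb E[\mathbf 1_{\mathcal E}(F(z^j)-F^*)]\le4\Psi_b\le5e^{-\mu j/(6n)}\Psi_0,$$
and $\Pr[\mathcal E^c]\le(b+2)(n+1)e^{-3\ell}\le je^{-\ell}$. ∎

## Appendix D: Proof of Theorem 3

Here every step is $\Delta=-q_i^\top\hat r/\sigma$. Since $|\Delta_j|=\|Qz^{j+1}-Qz^j\|$,
$$\Delta_j^2\le4\big(F(z^j)+F(z^{j+1})\big). \tag{18}$$

**Part (a).** Run batches of $\tau+1$ updates, all of which read before any of them writes. Each batch multiplies $\mathbb Ez$ by $I-\frac{\tau+1}{n\sigma}Q^\top Q$. Starting from a top eigenvector of $Q^\top Q$, the norm $\|Q\,\mathbb Ez\|$ grows geometrically. Jensen's inequality gives the claim.

**Part (b).** Run batches of $B$ updates, and let each batch read while the previous batch writes. This satisfies (2) if $\tau\ge2B-1$. Let $M$ be the sum of $|\Delta|$ over the writing batch, and let $M'$ be the same sum over the reading batch. Choose $z^0$ with no zero entry, so that $M>0$ for the first batch. The scheduler handles the addresses one at a time. At each address, the pending increments have total absolute value $M/\sqrt n$.

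A blind scheduler draws an independent sign $\epsilon_k$ for address $k$. It performs the writes of that sign, then all reads, then the remaining writes. Thus $\hat r_k=a_k+\epsilon_kM/(2\sqrt n)$, where $a$ does not depend on the signs. By symmetry and Khintchine's inequality, $\mathbb E|q_i^\top\hat r|\ge M/(4\sqrt n)$. Hence, given the past, $\mathbb EM'\ge BM/(4\sigma\sqrt n)$. Take $B=\lfloor4\sigma\sqrt n\rfloor+1$.

An adaptive scheduler compares two options. In the first, each address $k$ receives the positive writes, the reads with $Q_{ki}>0$, the remaining writes, and the remaining reads, in that order. The second option starts with the negative writes instead. At least half the entries of each column are positive, so each new step differs by at least $M/(2\sigma)$ between the two options. One of them therefore has $M'\ge BM/(4\sigma)$. Take $B=\lfloor4\sigma\rfloor+1$.

In both cases $\mathbb EM$ grows geometrically, and (18) gives the claim.

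**Part (c).** Put $s=\sqrt{\ln n}$, $B=\tau/2$ and $d=3\lceil s\rceil+1$. The scheduler begins $B$ updates in each round. Call a round *useful* if at least $B/4$ of them draw columns of $V$, and some identity column $e_k$ is drawn at least $d$ times.

A given column is drawn at least $d$ times with probability at least
$$\binom Bdn^{-d}(1-1/n)^B\ge\tfrac14\Big(\frac B{dn}\Big)^d=n^{-3/4-o(1)}.$$
Multinomial counts are negatively associated [8], so the probability that all $m$ identity counts are below $d$ is at most the product of the individual probabilities. This product is at most $\exp(-n^{1/4-o(1)})$. The other requirement fails with probability at most $e^{-B/8}$. Thus a round is useful with probability at least $1-e^{-n^{1/5}}$.

Suppose a useful round starts with one unfinished update, which has committed a step of size $M$ on an identity column and has not yet written it. The scheduler proceeds as follows.

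1. Each update on a column of $V$ reads all of $r$ either just before or just after this pending write, and commits. One of the two choices gives a step of size at least $M/(2\sqrt m)$.
2. The increments of these updates to $r_k$ have total absolute value at least $BM/(4n)$. Complete either those with positive increments or those with negative increments. One choice gives $|r_k|\ge BM/(8n)$.
3. Run $\lceil s\rceil$ triples of updates on $e_k$. The members of a triple read the same value and then write, so each triple multiplies $r_k$ by $-2$.
4. Let one more update on $e_k$ read and commit, and hold back its write. Finish all other updates.

The next round starts in the same situation, with a step of size
$$M'\ge\frac{2^{\lceil s\rceil}B}{8n}M\ge\frac{2^se^{-s/4}}8M\ge2M.$$

For the first round take $z^0=e_1$. Then $r=e_1$, and the conclusion of step 1 holds with $M=2$ and no pending write. If a round is not useful, the scheduler finishes it and runs serially from then on.

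Only consecutive rounds overlap, so (2) holds. No two reading or writing passes are interleaved, so the access order is irrelevant. After $g$ useful rounds, some step has size at least $2^{g+1}$. By (18), some iterate has $F\ge4^g/2=4^gF(z^0)$. A union bound over the $g$ rounds completes the proof. ∎
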